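# A Short Proof for Streaming Submodular Maximization under a $k$-Set System Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haba, Kazemi, Feldman and Karbasi showed that a non-negative submodular function can be maximized in one pass to within $O(k\log k)$ under a $k$-extendible constraint, and to within $O(k^2\log k)$ under a $k$-set system constraint. We give a short, self-contained proof of both results. It needs no offline maximization subroutine, no chained copies of an algorithm and no guessing of parameters. The simplification also strengthens the theorem. The ratio for $k$-set systems becomes $O(k^2)$, which matches a recent lower bound, and only $O(\rho\log\rho)$ elements are stored, where $\rho$ is the largest size of a feasible set.

## 1 Introduction

Submodular functions model selection problems in which an item becomes less useful as more items are chosen. Formally, a function $f\colon 2^{\mathcal N}\to\mathbb R_{\ge0}$ on a finite ground set $\mathcal N$ is **submodular** if
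$$f(P\cup\{u\})-f(P)\ \ge\ f(Q\cup\{u\})-f(Q)\qquad\text{whenever } P\subseteq Q\subseteq\mathcal N \text{ and } u\notin Q .$$
We do not assume that $f$ is monotone. Given a family $\mathcal I$ of feasible sets, let
$$\mathrm{OPT}=\max_{S\in\mathcal I}f(S),\qquad \rho=\max_{S\in\mathcal I}|S| .$$
An $\alpha$-approximation is a feasible set of value at least $\mathrm{OPT}/\alpha$. We consider two broad classes of constraints: $k$-set systems, and their subclass of $k$-extendible systems. The latter includes $k$-matchoids and intersections of $k$ matroids.

Offline, both classes admit $O(k)$-approximations. In the streaming setting, the elements arrive once, in adversarial order, and few of them can be stored. The main result of Haba et al. [14, Theorems 14 and 16] gives deterministic streaming algorithms with ratio $O(k^2\log k)$ for $k$-set systems and $O(k\log k)$ for $k$-extendible systems. These store $O(\rho\log(k\rho))$ elements when $\rho$ and an estimate of the best singleton value are known, and $O(\rho\log^2(k\rho))$ elements otherwise.

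Their proof has three layers. A bucketing algorithm is first analyzed through two inductions. Non-monotone functions are then handled by chaining four copies of it, which relies on a sampling lemma [4] and on the offline RepeatedGreedy algorithm [11]. Finally, two further algorithms remove the need for advance knowledge.

In this paper, we prove the following from the definitions alone.

> *There is a deterministic, polynomial-time, single-pass algorithm with ratio $88k^2$ for $k$-set systems and $88k\lceil\log_2(k+1)\rceil$ for $k$-extendible systems. It keeps at most $2\rho(1+\log_2\rho)$ elements between arrivals, and needs no advance information about $\rho$ or the values of $f$.*

The proof separates the objective from the constraint. Each arriving element is colored red or blue, according to the color class to which it adds more, and this gain becomes its weight. Two telescoping sums then remove $f$ from the problem. The part of the algorithm that deals with the constraint sees only the weights. It keeps one greedy solution per weight and drops weights below a moving threshold, and its analysis consists of counting bucket by bucket and summing.

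As in [14], "streaming" allows space nearly linear in $\rho$. The algorithm accesses $f$ and $\mathcal I$ through oracles, and may evaluate $f$ on infeasible sets of stored elements.

**Paper Structure.** Section 2 gives the definitions and one fact about greedy solutions. Section 3 reduces non-monotone submodular objectives to weights. Section 4 solves the weighted problem and derives the two guarantees.

### 1.1 Related Work

Streaming submodular maximization began with Badanidiyuru et al. [2] and Chakrabarti and Kale [5]. From [5] and Chekuri et al. [6] we take the ideas of treating a marginal gain at arrival as a weight, and of comparing the optimum with all elements ever accepted. Growing two disjoint sets at once to handle non-monotonicity appears in Kuhnle [16] and Han et al. [15]. Chen and Kuhnle [7] use our rule for choosing between the two sets in a streaming algorithm with deletions, for a cardinality constraint.

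Keeping a greedy solution per weight class and merging from heavy to light is due to Crouch and Stubbs [8], whose method gives $O(k^2)$ for linear objectives. Feldman and Haba [10] obtained $O(k\log k)$ for linear objectives on $k$-extendible systems. We use their grouping of weight classes by residue, and we include their argument for Lemma 3(b). Bucketing by marginal gain, and an inverse-square cutoff based on a greedy estimate of $\rho$, appear in [14]. Low levels are also discarded during the stream in the matroid algorithm of [12].

Our contribution is the way these ideas are combined. Both colors share a single family of buckets and a single merging step, so that non-monotonicity and deletions are accounted for by one inequality between weights. The general monotone-to-non-monotone reduction of [14] is a separate result, which we neither use nor reprove.

Offline, greedy gives $k+1$ for monotone functions on $k$-set systems [13], and $k+O(\sqrt k)$ is possible without monotonicity [11]. Ratios of $O(k)$ are also known for streams in random order [1, 3]. For adversarial order, Buchbinder et al. [3] list the ratios of [14] as the best known. They also prove an $\Omega(k^2)$ lower bound for $k$-set systems, which holds already for linear objectives and applies to semi-streaming algorithms that store elements explicitly [3, Theorem 1.6]. Cui et al. [9] study streaming under a $k$-set system together with knapsack constraints. We did not have access to that text, and rely on [3] for the state of the art.

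## 2 Preliminaries and Notation

We write $P+u$ for $P\cup\{u\}$ and $f(u\mid P)$ for $f(P+u)-f(P)$. For weights $w$, we let $w(P)=\sum_{u\in P}w(u)$. A *power of two* is a number $2^i$ with $i\in\mathbb Z$. We also use the standard equivalent form of submodularity, $f(P\cap Q)+f(P\cup Q)\le f(P)+f(Q)$.

The family $\mathcal I$ is non-empty and closed under taking subsets, and its members are called *independent*. A *base* of $U\subseteq\mathcal N$ is an inclusion-wise maximal independent subset of $U$. We assume that all singletons are independent, since any other element can be discarded on arrival.

**Definition 1.** The pair $(\mathcal N,\mathcal I)$ is a *$k$-set system* if $|B'|\le k|B|$ for every $U\subseteq\mathcal N$ and all bases $B,B'$ of $U$.

**Definition 2** ([17])**.** The pair $(\mathcal N,\mathcal I)$ is *$k$-extendible* if, whenever $P\subseteq Q\in\mathcal I$, $u\notin Q$ and $P+u\in\mathcal I$, some $Z\subseteq Q\setminus P$ with $|Z|\le k$ satisfies $(Q\setminus Z)+u\in\mathcal I$.

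In both definitions $k$ is a positive integer. The *greedy algorithm* starts from the empty set, scans a sequence of elements, and adds each one whose addition preserves independence. At all times it holds a base of the set of elements scanned so far.

**Lemma 3.** *Let $B$ be a base of $U$, and let $C\subseteq U$ be independent.*

*(a) In a $k$-set system, $|C|\le k|B|$.*

*(b) In a $k$-extendible system, $|C\setminus B|\le k|B\setminus C|$. In particular, every $k$-extendible system is a $k$-set system.*

*Proof.* For (a), extend $C$ to a base of $U$.

For (b), start with $Q=C$ and insert the elements of $B\setminus C$ one at a time. By Definition 2 with $P=Q\cap B$, we can keep $Q$ independent by removing at most $k$ elements per insertion, none of them in $B$. At the end $B\subseteq Q\subseteq U$, so $Q=B$ by maximality. Hence all of $C\setminus B$ was removed, which proves the inequality. Adding $|C\cap B|$ to both sides gives $|C|\le k|B|$. ∎

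## 3 Non-monotone Submodular Maximization via Weights

This section reduces our problem to the design of the following object, whose definition does not involve $f$.

**Definition 4.** A *filter* is a deterministic procedure that receives a stream of distinct elements of $\mathcal N$, each with a weight $w(u)$ that is a power of two. It maintains a set $E$, initially empty. An element can be *accepted* into $E$ only on arrival, and can be deleted later. When the stream ends, the filter outputs an independent set $T\subseteq E$.

Let $A$ be the set of all elements ever accepted. For $\alpha\ge1$, the filter is an *$\alpha$-filter* if, on every stream,
$$w(A)+2w(S)\le\alpha\cdot w(T)$$
for every independent set $S$ of received elements.

Algorithm 1 supplies a filter with weights and remembers a color for each element of $E$.

> **Algorithm 1: Coloring and Weighting**
>
> 1. For each arriving element $u$:
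>    - Let $X_u$ and $Y_u$ be the sets of red and of blue elements currently in $E$.
>    - Let $m(u)=\max\{f(u\mid X_u),\,f(u\mid Y_u)\}$. Color $u$ red if the first term attains the maximum, and blue otherwise.
>    - If $m(u)\le0$, set $w(u)=0$ and discard $u$. Otherwise, let $w(u)$ be the largest power of two not exceeding $m(u)$, and pass $u$ to the filter.
> 2. Split the filter's output $T$ by color into $T_{\rm red}$ and $T_{\rm blue}$, and return the one with the larger value of $f$.

The returned set is independent because it is a subset of $T$. Every element satisfies $m(u)\le2w(u)$, and every accepted element satisfies $w(u)\le m(u)$. The next two lemmas use these inequalities in turn.

**Lemma 5.** *Every $S\subseteq\mathcal N$ satisfies $f(S)\le2f(\varnothing)+2w(A)+4w(S)$.*

*Proof.* Split $A$ by color into $A_{\rm red}$ and $A_{\rm blue}$. Build $A_{\rm red}\cup S$ from the empty set by adding its elements in order of arrival. When $u$ is added, the set built so far contains $X_u$, so the value increases by at most $f(u\mid X_u)\le m(u)\le2w(u)$. Thus,
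$$f(A_{\rm red}\cup S)\le f(\varnothing)+2w(A_{\rm red})+2w(S),$$
and the same holds for blue. The sets $A_{\rm red}\cup S$ and $A_{\rm blue}\cup S$ intersect exactly in $S$. Submodularity and non-negativity therefore give $f(S)\le f(A_{\rm red}\cup S)+f(A_{\rm blue}\cup S)$, and the lemma follows. ∎

**Lemma 6.** $f(T_{\rm red})+f(T_{\rm blue})\ge2f(\varnothing)+w(T)$.

*Proof.* Build $T_{\rm red}$ in order of arrival. Its elements entered $E$ on arrival and never left. So when $u$ is added, the set built so far is contained in $X_u$, and the value increases by at least $f(u\mid X_u)=m(u)\ge w(u)$. Thus, $f(T_{\rm red})\ge f(\varnothing)+w(T_{\rm red})$. Add the same inequality for blue. ∎

**Theorem 7.** *With an $\alpha$-filter, Algorithm 1 is a $4\alpha$-approximation algorithm.*

*Proof.* The filter's guarantee holds on every stream, including the one that Algorithm 1 generates. Let $S$ be an optimal solution. Its elements that were not passed to the filter have weight zero, so $w(A)+2w(S)\le\alpha\, w(T)$. By Lemmas 5 and 6,
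$$\mathrm{OPT}\le2f(\varnothing)+2\alpha\,w(T)\le2\alpha\,[f(T_{\rm red})+f(T_{\rm blue})]\le4\alpha\max\{f(T_{\rm red}),f(T_{\rm blue})\}.\qquad∎$$

## 4 A Filter for $k$-Set System and $k$-Extendible Constraints

Our filter is Algorithm 2. It runs the greedy algorithm separately on each weight $2^i$ and keeps the result in a *bucket* $E_i$. The set $E$ is the union of the buckets, and only non-empty buckets are stored. One more greedy solution, $G$, tracks how large an independent set can be, and thereby determines which weights are negligible. The positive integer $h$ matters only after the stream ends.

> **Algorithm 2: Bucket Filter with Parameter $h$**
>
> 1. Start with $M=0$, and with $G$ and all buckets empty.
> 2. For each arriving element $u$, of weight $2^i$:
>    - If $G+u\in\mathcal I$, add $u$ to $G$.
>    - Set $M\gets\max\{M,2^i\}$ and $\theta\gets M/|G|^2$.
>    - Empty every bucket $E_{i'}$ with $2^{i'}<\theta$.
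>    - If $2^i\ge\theta$ and $E_i+u\in\mathcal I$, accept $u$ into $E_i$.
> 3. For $j=0,\dots,h-1$, obtain $T_j$ by running the greedy algorithm on $\bigcup_{i\equiv j\ (\mathrm{mod}\ h)}E_i$, heavier elements first.
> 4. Output a set $T$ of maximum weight among $T_0,\dots,T_{h-1}$.

The first element always enters $G$, so $\theta$ is well defined and $\theta\le M$. We bound the space first.

**Lemma 8.** *Between arrivals, Algorithm 2 keeps at most $2\rho(1+\log_2\rho)$ elements.*

*Proof.* A non-empty bucket $E_i$ satisfies $M/\rho^2\le2^i\le M$, so there are at most $1+2\log_2\rho$ of them. These buckets and $G$ are independent, and hence have at most $\rho$ elements each. ∎

The sets $T_j$ are disjoint subsets of $E$, so Step 3 involves no additional elements.

We turn to the approximation ratio. Assume that $(\mathcal N,\mathcal I)$ is a $k$-set system, which by Lemma 3 covers both classes. From now on, $E_i$, $E$ and $M$ denote final values. The first element of weight $M$ finds its bucket empty, is accepted, and is never deleted. Therefore,
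$$M\le w(E),\tag{1}$$
which also holds trivially for an empty stream. The next two lemmas bound the weight lost through rejections and deletions.

**Lemma 9.** *Every independent set $S$ of received elements satisfies $w(S)\le3k\cdot w(E)$.*

*Proof.* List $S$ as $u_1,u_2,\dots$ in order of arrival. Once $u_r$ has been offered to $G$, Lemma 3(a) gives $|G|\ge\lceil r/k\rceil$. Hence, in the iteration of $u_r$ and in all later ones,
$$\theta\le M/\lceil r/k\rceil^2.\tag{2}$$
Call $u_r$ *light* if $w(u_r)<M/\lceil r/k\rceil^2$. The light elements have total weight at most $kM\sum_{t\ge1}t^{-2}\le2kM$.

Let $S_i$ consist of the elements of $S$ that have weight $2^i$ and are not light. By (2), each $u\in S_i$ passes the test $2^i\ge\theta$, and its bucket is never emptied afterwards. So either $u\in E_i$, or $u$ was rejected because it forms a dependent set with a subset of $E_i$. Thus, $E_i$ is a base of $E_i\cup S_i$, and $|S_i|\le k|E_i|$ by Lemma 3(a). Multiplying by $2^i$ and summing over $i$ yields $w(S)\le k\,w(E)+2kM$. Now apply (1). ∎

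**Lemma 10.** $w(A)\le5k\cdot w(E)$.

*Proof.* Elements are deleted only when $\theta$ increases. Since $G$ never shrinks, this happens only in iterations that raise the maximum weight.

Consider an iteration that raises it to $M'$, and let $g$ be the size of $G$ when $\theta=M'/g^2$ is computed. By Lemma 3(a), each bucket has at most $kg$ elements at that time. The powers of two below $\theta$ sum to at most $2\theta$. The weight deleted in this iteration is therefore at most $kg\cdot2\theta\le2kM'$.

The values $M'$ are distinct powers of two not exceeding $M$, so they sum to at most $2M$. Hence $w(A)\le w(E)+4kM$, and (1) completes the proof. ∎

Together, the two lemmas give
$$w(A)+2w(S)\le11k\cdot w(E).\tag{3}$$
It remains to compare $w(E)$ with $w(T)$. This is the only step in which the two classes of constraints differ.

**Lemma 11.** *For a $k$-set system and $h=1$, we have $w(E)\le2k\cdot w(T)$.*

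*Proof.* The elements of $T$ of weight at least $2^i$ form a base of $\bigcup_{i'\ge i}E_{i'}$, which contains the independent set $E_i$. By Lemma 3(a),
$$w(E)=\sum_i2^i|E_i|\le k\sum_i2^i\,\bigl|\{u\in T:w(u)\ge2^i\}\bigr|=k\sum_{u\in T}w(u)\Bigl(1+\frac12+\frac14+\cdots\Bigr)=2k\cdot w(T).\qquad∎$$

**Theorem 12.** *Algorithm 1, with Algorithm 2 for $h=1$ as its filter, is a deterministic single-pass $88k^2$-approximation algorithm for maximizing a non-negative submodular function over a $k$-set system.*

*Proof.* By (3) and Lemma 11, Algorithm 2 is a $22k^2$-filter. Apply Theorem 7. ∎

In a $k$-extendible system, the elements that Step 3 loses from a bucket can be charged to strictly heavier elements. Spacing the weights by a factor larger than $k$ makes this charge small.

**Lemma 13.** *For a $k$-extendible system and $h=\lceil\log_2(k+1)\rceil$, we have $w(E)\le2h\cdot w(T)$.*

*Proof.* Fix $j$, and let $i\equiv j\pmod h$. Right after scanning $E_i$, the greedy algorithm holds $B=\{u\in T_j:w(u)\ge2^i\}$, which is a base of a set containing $E_i$. By Lemma 3(b),
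$$|E_i\setminus T_j|=|E_i\setminus B|\le k|B\setminus E_i|=k\,\bigl|\{u\in T_j:w(u)>2^i\}\bigr| .$$
Multiply by $2^i$ and sum over all $i\equiv j\pmod h$ to obtain
$$\sum_{i\equiv j}w(E_i\setminus T_j)\le k\sum_{u\in T_j}w(u)\bigl(2^{-h}+2^{-2h}+\cdots\bigr)=\frac{k}{2^h-1}\,w(T_j)\le w(T_j).$$
Thus, $\sum_{i\equiv j}w(E_i)\le2w(T_j)\le2w(T)$. Summing over the $h$ values of $j$ proves the lemma. ∎

**Theorem 14.** *Algorithm 1, with Algorithm 2 for $h=\lceil\log_2(k+1)\rceil$ as its filter, is a deterministic single-pass $88k\lceil\log_2(k+1)\rceil$-approximation algorithm for maximizing a non-negative submodular function over a $k$-extendible system.*

*Proof.* By (3) and Lemma 13, Algorithm 2 is a $22kh$-filter. Apply Theorem 7. ∎

In both theorems, the space is given by Lemma 8, since Algorithm 1 adds only one color bit per stored element. Each arrival costs at most four value queries and three independence queries, including the singleton test. The post-processing costs $|E|$ independence queries and two value queries.

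## 5 Conclusion

We have reproved the streaming guarantees of Haba et al. by turning the objective into weights and analyzing a single family of greedy buckets. For $k$-set systems, the algorithm does not need to know $k$. By [3], its ratio of $O(k^2)$ is optimal up to a constant factor among semi-streaming algorithms that store elements explicitly. For $k$-extendible systems, the factor $\log k$ enters only in Lemma 13. The question of Feldman and Haba [10], whether a ratio of $O(k)$ is possible for this class, is not settled here.
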